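# Optimal Accuracy of Mutual Aiming in Differential Games with Fractional Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a conflict-controlled system with the Caputo derivative of order $\alpha\in(0,1)$ can be kept to its Grünwald–Letnikov guide, uniformly in time, when the controls are updated with a constant step $\delta$. The right-hand side is assumed to be locally Lipschitz in the state, $\alpha$-Hölder in time, of at most linear growth, and to satisfy the Isaacs condition. We show that the known extremal aiming procedure has worst-case order $\delta^{\alpha/2}$ and that this order is never optimal. Apart from the approximation error of the guide itself, the optimal worst-case order is $(\delta\ln(1/\delta))^\alpha$ for $\alpha<1/2$, $\sqrt\delta\,\ln(1/\delta)$ for $\alpha=1/2$, and $\sqrt\delta$ for $\alpha>1/2$. For $\alpha\le1/2$, we also find the exact leading constant. For Lipschitz quality indices, the same estimates bound a player's loss relative to the game value. All the lower bounds in $\delta$ are attained in one bilinear system in the plane.

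## 1 Introduction

In control with a guide [17, §8.2], a player steers a model of the system and keeps the real motion near the modelled one by aiming along their current difference. For ordinary differential equations with Lipschitz data, updating the controls with step $\delta$ gives an error $O(\sqrt\delta)$.

Gomoyunov extended this procedure to Caputo systems of order $\alpha\in(0,1)$. The guide is a copy of the system in [8], and a retarded system built from Grünwald–Letnikov differences with step $h$ in [9]. In [10], this mutual aiming procedure is the key to the existence of the game value and to optimal feedback. Later work treats positional strategies, Hamilton–Jacobi equations and Volterra dynamics [11–13]. These results assert that any accuracy is reached on sufficiently fine partitions. Following the constants in [9] gives the error $O((h+\delta)^{\alpha/2})$. We know of no better estimate for mutual aiming, and of no lower bound.

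We ask what accuracy the *best* mutual aiming procedure has. Put
$$
\omega(\delta)=\begin{cases}(\delta\ln(1/\delta))^\alpha,&\alpha<1/2,\\ \sqrt\delta\,\ln(1/\delta),&\alpha=1/2,\\ \sqrt\delta,&\alpha>1/2,\end{cases}
$$
and
$$
\kappa_\alpha=\frac1{\Gamma(\alpha)}\Big(\int_0^\infty t^{\alpha-1}\tanh(t^{\alpha-1})\,dt\Big)^{1-\alpha}\quad(\alpha<1/2),\qquad \kappa_{1/2}=\frac1{\sqrt\pi}.
$$
We work with uniform partitions and add Hölder continuity in time to the assumptions of [10]. We prove that the accuracy $O(h^\alpha+\omega(\delta))$ is attainable. For $\alpha\le1/2$, the coefficient of $\omega(\delta)$ is at most $M\kappa_\alpha+o(1)$, where $M$ bounds the velocity mismatch, see (8).

For the planar system ${}^CD^\alpha x=vu$ with $\|u\|=1$ and $|v|\le1$, neither these orders nor these constants can be improved. In the same system, the procedure of [9, 10] has an error of order exactly $\delta^{\alpha/2}$. For $\alpha<1/2$, for example, it needs about $\zeta^{-2/\alpha}$ steps to reach accuracy $\zeta$, whereas about $\zeta^{-1/\alpha}\ln(1/\zeta)$ steps are necessary and sufficient.

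Although the problem is deterministic, the logarithms and the constants come from large deviations. Over $N$ steps, the opponent can make one coordinate of the error behave like a weighted sum of coin tosses. Such sums have rare peaks, as in the Erdős–Rényi law [6]. The player can suppress a peak, but each intervention displaces the other coordinate, and he can afford only about $N^{1-\alpha}$ interventions. The constant $\kappa_\alpha$ marks the height at which this budget runs out. A union bound over the $N$ instants gives only the larger constant $\alpha^{-\alpha}\kappa_\alpha$.

We use several known ideas. The planar system is a version with memory of Spencer's balancing game [20], see also [16], and the hyperbolic cosine potential is due to Spencer. The half-space game of Sect. 4 goes back to Blackwell [3], and its connection with martingales appears in [19]. Switching between two balancing rules is used in [2]. For $\alpha=1/2$, we use a barrier, as for branching Brownian motion [4], and Khasminskii's moment argument [15]. The balancing problem for fractional Brownian motion in [18] is different: there, signs are assigned to independent whole paths.

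Section 2 collects notation and auxiliary facts, and Sect. 3 states the problem. In Sect. 4, we reduce it to a discrete balancing game, for which upper estimates are proved in Sect. 5. Lower estimates occupy Sect. 6. The main theorem is stated and proved in Sect. 7, and Sect. 8 lists what remains open.

## 2 Notations and Definitions

Fix $\alpha\in(0,1)$, $\vartheta>0$ and $n\in\mathbb N$. Let $B$ be the closed Euclidean unit ball in $\mathbb R^n$, and let
$$B_s=\{g\in B:\langle s,g\rangle\le0\},\qquad s\in\mathbb R^n.$$
Coordinates of a vector $x$ are written $x^{(k)}$. Throughout, $N$ is a sufficiently large integer, and
$$\delta=\vartheta/N,\qquad \tau_j=j\delta,\qquad L=\ln N,\qquad h\in(0,1].$$
The letters $C,c$ denote positive constants that do not depend on $N$, $h$ or the controls.

Put $K(t)=t^{\alpha-1}/\Gamma(\alpha)$. The fractional integral is the convolution $I^\alpha\varphi=K*\varphi$ on $[0,\vartheta]$, and ${}^CD^\alpha x=\frac d{dt}I^{1-\alpha}(x-x(0))$. We use three known facts, see [5, Lemma 6.19] and [8, Proposition 1.1, Corollary 3.2].

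- For $\varphi\in L^\infty$, the function $z=I^\alpha\varphi$ is $\alpha$-Hölder with constant $C\|\varphi\|_\infty$.
- This function satisfies $\|z(t)\|^2\le2(I^\alpha\langle z,\varphi\rangle)(t)$.
- (Gronwall's lemma.) If a bounded measurable function $d\ge0$ satisfies $d\le A+C_0I^\alpha d$ with constants $A,C_0\ge0$, then $d\le CA$, where $C$ depends only on $C_0,\alpha,\vartheta$.

Define weights $a_r$ by
$$\sum_{r\ge1}a_rz^{r-1}=(1-z)^{-\alpha},\qquad\text{that is,}\qquad a_r=\frac{\Gamma(r-1+\alpha)}{\Gamma(\alpha)\Gamma(r)}.$$
Thus $a_1=1$ and $a_{r+1}/a_r=1-(1-\alpha)/r$. This recursion and Gautschi's inequality [7] give
$$a_r\le r^{\alpha-1},\qquad K(r)\le a_r\le K(r-1),\tag{1}$$
where $K(0)=\infty$. Put $K_h(t)=h^{\alpha-1}a_{[t/h]+1}$, with $[\cdot]$ the integer part. Then
$$K_h(t)\le t^{\alpha-1},\qquad\int_0^\infty|K-K_h|\,dt\le4h^\alpha.\tag{2}$$
By scaling, it suffices to check the second inequality for $h=1$. The interval $(0,1)$ contributes at most $1+1/\Gamma(1+\alpha)$, and the rest at most $\sum_{r\ge2}(K(r-1)-K(r))\le1$.

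Finally, let $\Lambda_\ell(\lambda)=\sum_{r=1}^\ell\ln\cosh(\lambda a_r)$.

**Proposition 1.** *Let $\alpha<1/2$ and $\lambda=T^{1-\alpha}/\kappa_\alpha$. If $T\to\infty$ and $\ell/T\to\infty$ (the value $\ell=\infty$ is allowed), then*
$$\Lambda_\ell(\lambda)\sim(1-\alpha)T,\qquad\sum_{r\le\ell}\lambda a_r\tanh(\lambda a_r)\sim T.$$

*Proof.* Put $k=K/\kappa_\alpha$. The definition of $\kappa_\alpha$ means that $\int_0^\infty k\tanh k\,dt=1$. Since $tk'=(\alpha-1)k$, integration by parts gives $\int_0^\infty\ln\cosh k\,dt=1-\alpha$. Let $G$ be either of the increasing functions $\ln\cosh z$ and $z\tanh z$ on $[0,\infty)$. Since $\lambda K(r)=k(r/T)$, inequalities (1) yield
$$T\int_{1/T}^{\ell/T}G(k)\,dt\le\sum_{r\le\ell}G(\lambda a_r)\le\lambda+T\int_0^\infty G(k)\,dt.$$
It remains to note that $\lambda=o(T)$. ∎

We also use the convexity inequality
$$\exp(zg)\le\cosh z+g\sinh z,\qquad |g|\le1,\ z\in\mathbb R,\tag{3}$$
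and the Hoeffding–Azuma inequalities [1, 14]. Let $\xi_i$ be martingale differences such that, given the past, $\xi_i$ lies in an interval of non-random length $2|d_i|$. Then
$$\mathsf E[\exp(\lambda\xi_i)\mid\text{past}]\le\exp(\lambda^2d_i^2/2),\qquad
\mathsf P\Big(\Big|\sum\xi_i\Big|>z\Big(\sum d_i^2\Big)^{1/2}\Big)\le2\exp(-z^2/2).\tag{4}$$
For vectors, (4) is applied coordinatewise.

## 3 Mutual Aiming Problem

### 3.1 System and Guide

Consider the system
$$({}^CD^\alpha x)(t)=f(t,x(t),u(t),v(t)),\quad t\in[0,\vartheta],\qquad x(0)=x_0\in\mathbb R^n.\tag{5}$$
The controls are measurable and take values in compact sets $\mathbb U$ and $\mathbb V$. We assume the following.

- **(A.1)** $f$ is continuous.
- **(A.2)** For each $R$, there is $C_R$ such that $\|f(t,x,u,v)-f(t',x',u,v)\|\le C_R(|t-t'|^\alpha+\|x-x'\|)$ whenever $\|x\|,\|x'\|\le R$.
- **(A.3)** $\|f(t,x,u,v)\|\le C(1+\|x\|)$.
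- **(A.4)** $\min_u\max_v\langle s,f(t,x,u,v)\rangle=\max_v\min_u\langle s,f(t,x,u,v)\rangle$ for all $t,x,s$.

These are the conditions of [10], except for the Hölder continuity in $t$. The guide of [9, 10] has controls $p(t)\in\mathbb U$, $q(t)\in\mathbb V$ and is given by
$$\dot y(t)=f(t,\tilde x(t),p(t),q(t)),\quad y(0)=0,\qquad
\tilde x(t)=x_0+h^{\alpha-1}\sum_{i=0}^{[t/h]}(-1)^i\binom{1-\alpha}{i}y(t-ih).\tag{6}$$
The partial sums of the coefficients in (6) are the weights $a_r$, so $\tilde x=x_0+K_h*\dot y$. By (2), (A.3) and Gronwall's lemma, there is $R$ such that $\|x(t)\|,\|\tilde x(t)\|\le R$ for all $h$ and all controls. Hence ${}^CD^\alpha x$ and $\dot y$ are uniformly bounded too. Put
$$\varphi={}^CD^\alpha x-\dot y,\qquad z=I^\alpha\varphi.$$
By (2),
$$\|x-\tilde x-z\|_\infty\le Ch^\alpha.\tag{7}$$

Fix pre-strategies
$$\mathbf u(t,x,s)\in\operatorname*{argmin}_u\max_v\langle s,f(t,x,u,v)\rangle,\qquad
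\mathbf v(t,x,s)\in\operatorname*{argmax}_v\min_u\langle s,f(t,x,u,v)\rangle.$$
Let $M>0$ be such that, for $\|x\|\le R$ and all $t,s,p,v$,
$$\|f(t,x,\mathbf u(t,x,s),v)-f(t,x,p,\mathbf v(t,x,s))\|\le M.\tag{8}$$
By (A.4), the vector in (8) belongs to $MB_s$.

### 3.2 Aiming Procedures

An *aiming procedure* chooses constant values $u_j$ and $q_j$ of the controls $u$ and $q$ on $[\tau_j,\tau_{j+1})$, $0\le j<N$. These values may be arbitrary functions of the histories of $x$ and $y$ on $[0,\tau_j]$. The *accuracy* of the procedure is
$$\sup_{v(\cdot),\,p(\cdot)}\|x-\tilde x\|_\infty.$$
Let $\mathcal E(h,\delta)$ be the infimum of the accuracies of all procedures. The *extremal procedure* of [9, 10] is
$$s_j=x(\tau_j)-\tilde x(\tau_j),\qquad u_j=\mathbf u(\tau_j,x(\tau_j),s_j),\qquad q_j=\mathbf v(\tau_j,\tilde x(\tau_j),s_j).\tag{9}$$

### 3.3 Guaranteed Results

Let the first player minimize, and the second maximize, an index $\sigma(x(\cdot))$ satisfying the following condition.

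- **(A.5)** $\sigma$ is Lipschitz in the uniform norm with constant $\mu$.

By [10, Theorem 1], the game has a value
$$\rho=\inf_{\mathbf a}\sup_{v(\cdot)}\sigma=\sup_{\mathbf b}\inf_{u(\cdot)}\sigma,$$
where $\mathbf a$ and $\mathbf b$ range over the players' non-anticipative strategies.

A *$\delta$-feedback* of a player chooses his constant control on $[\tau_j,\tau_{j+1})$ as a function of the history of $x$ on $[0,\tau_j]$. Let $\rho_\delta^+$ and $\rho_\delta^-$ be the optimal guaranteed results of the first and second players in this class, against arbitrary measurable controls. A $\delta$-feedback defines a non-anticipative strategy, so $\rho_\delta^-\le\rho\le\rho_\delta^+$.

### 3.4 A Planar System

The lower bounds are proved for the game
$$ {}^CD^\alpha x=vu,\quad x(0)=0\in\mathbb R^2,\quad u\in\mathbb R^2,\ \|u\|=1,\quad v\in[-1,1],\quad\sigma=\|x\|_\infty.\tag{10}$$
Conditions (A.1)–(A.5) hold, with both sides of (A.4) equal to zero. The pre-strategy $\mathbf u$ is a unit vector orthogonal to $s$, and we take $\mathbf v\equiv0$. Thus $M=\mu=1$.

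## 4 Auxiliary Balancing Game

At step $j=0,\dots,N-1$ of the *balancing game*, the player chooses $s_j\in\mathbb R^n$ as a function of $g_0,\dots,g_{j-1}$. The opponent then chooses $g_j\in B_{s_j}$. For $0\le j\le m\le N$, put
$$X_{m,j}=\sum_{i<j}a_{m-i}g_i,\qquad X_m=X_{m,m},$$
$$X_{\max}=\max_m\|X_m\|,\qquad X_{\rm av}=\frac1N\sum_{m=1}^N\|X_m\|.$$
We call $m$ a *target*. The vector $X_{m,j}$ is the forecast of $X_m$ before step $j$.

Multiplying generating functions by $(1-z)^\alpha$ gives
$$X_m=g_{m-1}+\sum_{1\le i<m}\Big|\binom\alpha i\Big|X_{m-i},\qquad\text{where}\quad\sum_{i\ge1}\Big|\binom\alpha i\Big|=1.$$
Therefore,
$$g_{m-1}=0\quad\Longrightarrow\quad\|X_m\|\le\max_{k<m}\|X_k\|.\tag{11}$$

### 4.1 Reduction to the Balancing Game

Every strategy in the balancing game defines an aiming procedure as follows. Given $s_j$, put
$$u_j=\mathbf u(\tau_j,x(\tau_j),s_j),\qquad q_j=\mathbf v(\tau_j,x(\tau_j),s_j).$$
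At time $\tau_{j+1}$, compute $\varphi_j=\delta^{-1}\int_{\tau_j}^{\tau_{j+1}}\varphi\,dt$. This is a difference quotient of the known function $I^{1-\alpha}(x-x_0)-y$. Take as $g_j$ the point of $B_{s_j}$ nearest to $\varphi_j/M$.

**Lemma 1.** *Under (A.1)–(A.4), for all $v(\cdot)$ and $p(\cdot)$, this procedure gives*
$$\|x-\tilde x\|_\infty\le M\delta^\alpha X_{\max}+C\delta^\alpha X_{\max}^{1-\alpha}X_{\rm av}^\alpha+C(\delta^\alpha+h^\alpha).$$

*Proof.* The vector $f(\tau_j,x(\tau_j),u_j,v(t))-f(\tau_j,x(\tau_j),p(t),q_j)$ lies in the convex set $MB_{s_j}$, and so does its mean over the step. By (A.2), (7) and the Hölder continuity of $x$ and $z$,
$$\|\varphi_j-Mg_j\|\le C(\delta^\alpha+h^\alpha+\|z(t)\|),\qquad t\in[\tau_j,\tau_{j+1}].$$
By (2), $z(\tau_m)$ differs by at most $C\delta^\alpha$ from
$$(K_\delta*\varphi)(\tau_m)=\delta^\alpha\sum_{j<m}a_{m-j}\varphi_j.$$
Put $\xi(t)=M\delta^\alpha\|X_m\|$ on $(\tau_{m-1},\tau_m]$. Using $K_\delta\le CK$ and the Hölder continuity of $z$ and $I^\alpha\|z\|$, we obtain
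$$\|z\|\le\xi+C(\delta^\alpha+h^\alpha)+CI^\alpha\|z\|.$$
Gronwall's lemma, applied to $(\|z\|-\xi)_+$, gives
$$\|z\|\le\xi+C(\delta^\alpha+h^\alpha+\|I^\alpha\xi\|_\infty).$$
If $\xi\ne0$, splitting the convolution at the lag $\|\xi\|_{L^1}/\|\xi\|_\infty$ shows that $\|I^\alpha\xi\|_\infty\le C\|\xi\|_\infty^{1-\alpha}\|\xi\|_{L^1}^\alpha$. It remains to use (7). ∎

### 4.2 An Explicit Strategy

The following strategy aims at all the forecasts at once.

**Lemma 2.** *For $\lambda>0$, the strategy*
$$s_j^{(k)}=\sum_{m=j+1}^N\exp(\Lambda_{m-j-1}(\lambda))\,\sinh(\lambda a_{m-j})\,\sinh(\lambda X_{m,j}^{(k)})\tag{12}$$
*guarantees $X_{\max}\le\sqrt n\,(\ln(2nN)+\Lambda_N(\lambda))/\lambda$. For a suitable $\lambda$, this bound is at most $CL^\alpha$ if $\alpha<1/2$, $CL$ if $\alpha=1/2$, and $CN^{\alpha-1/2}\sqrt L$ if $\alpha>1/2$.*

*Proof.* Consider
$$\Phi_j=\sum_{m=1}^N\sum_{k=1}^n\exp(\Lambda_{(m-j)_+}(\lambda))\cosh(\lambda X^{(k)}_{m,\min\{j,m\}}).$$
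By (3), $\Phi_{j+1}\le\Phi_j+\langle s_j,g_j\rangle\le\Phi_j$. Hence $\cosh(\lambda X_m^{(k)})\le\Phi_0\le nN\exp(\Lambda_N(\lambda))$, which is the first assertion.

For $\alpha<1/2$, take $\lambda=L^{1-\alpha}/\kappa_\alpha$ and use Proposition 1. Otherwise, take $\lambda^2=L/\sum_{r\le N}a_r^2$ and use $\ln\cosh z\le z^2/2$. ∎

### 4.3 Centered Trees

A *centered tree* starts from the empty history and assigns to each reachable history $(g_0,\dots,g_{j-1})$, $j<N$, a finitely supported probability measure $\nu_j$ on $B$ with mean zero. A *branch* is a sequence $(g_0,\dots,g_{N-1})$ with each $g_j$ in the support of $\nu_j$. This support meets every $B_s$.

**Lemma 3.** *If a relatively open set $\mathcal O\subset B^N$ contains a branch of every centered tree, then the player can guarantee $(g_0,\dots,g_{N-1})\in\mathcal O$.*

*Proof.* Put $\mathcal O_N=\mathcal O$. Let $\mathcal O_j$ consist of the histories $w\in B^j$ such that $\{w\}\times B_s\subset\mathcal O_{j+1}$ for some $s$. These sets are open because each $B_s$ is compact.

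If $w\notin\mathcal O_j$, the compact set $\{g\in B:(w,g)\notin\mathcal O_{j+1}\}$ meets every $B_s$. By the separation theorem, its convex hull contains zero. So it carries a finitely supported probability measure with mean zero.

If the empty history were outside $\mathcal O_0$, these measures would form a centered tree with no branch in $\mathcal O$. Hence it lies in $\mathcal O_0$, and the player can stay in the sets $\mathcal O_j$. ∎

## 5 Upper Estimates in the Balancing Game

By Lemma 3, it suffices to find one good branch in an arbitrary centered tree. We choose it at random, and $\mathcal F_j$ denotes the information available before step $j$. In this section, constants may depend on $\alpha$, $n$ and $\varepsilon$. All estimates are uniform over the trees.

### 5.1 The Case $\alpha>1/2$

**Lemma 4.** *If $\alpha>1/2$, the player can guarantee $X_{\max}\le CN^{\alpha-1/2}$.*

*Proof.* Draw each $g_j$ from $\nu_j$. Since $(a_r-a_{r+k})^2\le a_r^2-a_{r+k}^2$, the squared coefficients of the $g_i$ in $X_{m+k}-X_m$ sum to at most $2\sum_{r\le k}a_r^2\le Ck^{2\alpha-1}$.

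By the binary expansion of $m$, the vector $X_m$ is a sum of increments $X_{(i+1)2^l}-X_{i2^l}$, at most one for each $l$. There are at most $N2^{-l}$ increments of level $l$. Hence, by (4),
$$\mathsf EX_{\max}\le C\sum_{2^l\le N}2^{l(\alpha-1/2)}\big(\ln(2N2^{-l})\big)^{1/2}\le CN^{\alpha-1/2}.\qquad∎$$

### 5.2 The Case $\alpha<1/2$

**Lemma 5.** *Let $\alpha<1/2$ and $\varepsilon\in(0,1/4)$. For large $N$, the player can guarantee*
$$X_{\max}<(1+5\varepsilon)\kappa_\alpha L^\alpha,\qquad X_{\rm av}<\varepsilon L^\alpha.$$

*Proof.* Put $Y=(1+4\varepsilon)\kappa_\alpha L^\alpha$ and $\ell=\lceil L^{2/(1-2\alpha)}\rceil$, so that $\sum_{r>\ell}a_r^2\le CL^{-2}$.

*The branch.* Each step is either normal or belongs to a pause. At a normal step, draw $g_j$ from $\nu_j$ and put $\xi_j=g_j$. In a pause, and for $j<0$, put $\xi_j=0$. The $\xi_j$ are martingale differences. Let
$$F_m=\sum_{m-\ell\le j<m}a_{m-j}\xi_j,\qquad S_m=\sum_{j<m-\ell}a_{m-j}\xi_j.$$
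An *alarm* occurs at $m$ if step $m-1$ is normal and $\|F_m\|>Y$. In that case, steps $m,\dots,m+\ell-1$ form a pause, cut off at $N$ if necessary. During the pause, we run a fresh copy of strategy (12) with horizon $\ell$, choosing $g_j$ in the support of $\nu_j$ and in the prescribed half-ball. All other steps are normal.

*Contribution of the normal steps.* If step $j$ is normal, then $\|F_j\|\le Y$, since $F_j=0$ immediately after a pause. Also $\|F_{j+1}-F_j\|\le2$ by the monotonicity of the weights. By (4), with probability $1-o(1)$ we have $\|S_m\|\le1$ for all $m$. On this event, applying (11) to the sequence $\xi_j$ during the pauses gives
$$\|F_m+S_m\|\le Y+3\quad\text{for all }m.$$
Moreover, $\mathsf E\|F_m+S_m\|^2\le\sum_ra_r^2<\infty$. So the average of $\|F_m+S_m\|$ over $m$ is at most $\ln L$ with probability $1-o(1)$.

*Frequency of alarms.* Choose a finite set of unit vectors $e$ such that $(1+4\varepsilon)\max_e\langle e,w\rangle\ge(1+3\varepsilon)\|w\|$ for all $w$. For $\lambda=L^{1-\alpha}/\kappa_\alpha$, inequality (3) and Proposition 1 give
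$$\mathsf E[\exp(\lambda\langle e,F_m\rangle)\mid\mathcal F_{(m-\ell)_+}]\le\exp(\Lambda_\infty(\lambda))=N^{1-\alpha+o(1)}.$$
Consequently,
$$\mathsf P(\|F_m\|>Y\mid\mathcal F_{(m-\ell)_+})\le N^{-\alpha-2\varepsilon}.$$
Alarms are more than $\ell$ apart. Thus $k$ prescribed instants are all alarms with probability at most $N^{-k(\alpha+2\varepsilon)}$.

Take $k=\lceil2/\varepsilon\rceil$ and $Q=\lceil N^{\alpha+\varepsilon}\rceil$. The probability that some $Q$ consecutive instants contain $k$ alarms is at most $N(QN^{-\alpha-2\varepsilon})^k=o(1)$. Assume that this does not happen.

*Contribution of the pauses.* By Lemma 2 and (11), each pause contributes at most $C(\ln\ell)^\alpha$ to any $\|X_m\|$. At most $2k$ pauses begin less than $2Q$ steps before $m$. The earlier pauses contribute at most
$$k\ell\sum_{1\le i\le N/Q}(iQ)^{\alpha-1}\le C\ell N^\alpha/Q=o(1).$$
The total contribution of the pauses is therefore $O((\ln L)^\alpha)$. Both required inequalities hold with probability $1-o(1)$. ∎

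### 5.3 The Case $\alpha=1/2$

Now all time scales contribute equally, and short pauses do not suffice. Instead, we bias the random branch inwards whenever a forecast reaches a moving barrier. The main point is that a bias introduced for one target does almost no harm to the others.

**Lemma 6.** *Let $\alpha=1/2$ and $\varepsilon\in(0,1/4)$. For large $N$, the player can guarantee*
$$X_{\max}<(\pi^{-1/2}+5\varepsilon)L,\qquad X_{\rm av}<\varepsilon L.$$

*Proof.* Put
$$\beta=(1+\varepsilon)\sqrt\pi,\qquad\Theta=\exp(L^{2/3}),\qquad\Psi(w)=(\varepsilon^2L^2+\|w\|^2)^{1/2}.$$
The gradient $\nabla\Psi$ has norm at most 1 and Lipschitz constant $1/(\varepsilon L)$.

**Step 1. Rounding the weights.** The *cells* of step $j$ are the maximal dyadic intervals of integers $I$ with $\min I>j$ and $|I|-1\le(\min I-j)/L^2$. They partition the integers greater than $j$, and each lies in a cell of every earlier step.

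By maximality, a cell of size $2^l$ lies within $CL^22^l$ of $j$. Hence at most $CL^3$ cells meet $\{j+1,\dots,N\}$.

For $m$ in the cell $I$, put $\tilde a_{m,j}=a_{\min I-j}$. This weight is at most 1 and does not increase with $m$. Since $ra_r$ is non-decreasing for $\alpha=1/2$,
$$a_{m-j}\le\tilde a_{m,j}\le(1+L^{-2})a_{m-j}.$$
Together with (1), this gives, for $k\le j\le m$,
$$V_m(k,j):=\sum_{k\le i<j}\tilde a_{m,i}^2=\frac1\pi\ln\frac{m-k+1}{m-j+1}+O(1).\tag{13}$$
Call step $j$ *late* for $m$ if $\sqrt L\,\tilde a_{m,j}>1$. The weights $\tilde a_{m,j}$ of the late steps sum to at most $C\sqrt L$.

**Step 2. The branch.** Let $\Sigma_j$ be the covariance matrix of $\nu_j$. Put
$$\tilde X_{m,j}=\sum_{i<j}\tilde a_{m,i}g_i,\qquad e_{m,j}=\nabla\Psi(\tilde X_{m,j}),\qquad\chi_{m,j}=\mathbf 1\{\langle e_{m,j},\Sigma_je_{m,j}\rangle\ge\varepsilon^2\}.$$
We maintain numbers $W_{m,j}$, starting from $W_{m,0}=0$. A target $m>j$ is *active* at step $j$ if $W_{m,j}\ge0$, $\chi_{m,j}=1$, and the step is not late for $m$.

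If no target is active, put $\eta_j=0$ and draw $g_j$ from $\nu_j$. Otherwise, let $m_j$ be the smallest active target and put $\eta_j=\sqrt L\,\tilde a_{m_j,j}\le1$. Draw $g_j$ from the probability measure with density $1-\eta_j\langle e_{m_j,j},g\rangle\in[0,2]$ with respect to $\nu_j$.

Let $b_j$ be the conditional mean of $g_j$. In the first case, $b_j=0$. In the second,
$$b_j=-\eta_j\Sigma_je_{m_j,j},\qquad\|b_j\|\le\eta_j,\qquad\langle e_{m_j,j},b_j\rangle\le-\varepsilon^2\eta_j.$$
Writing $\Delta$ for the increment from $j$ to $j+1$, define
$$\Delta W_{m,j}=\tilde a_{m,j}\big(\chi_{m,j}\langle e_{m,j},g_j-b_j\rangle+\langle e_{m,j},b_j\rangle\big)-\beta\tilde a_{m,j}^2\le1.\tag{14}$$
The quantities that decide whether $m$ is active are constant on the cells of step $j$. So $m_j$ is the left end of a cell and belongs to a non-random set of at most $CL^3$ values.

Call step $j$ *close* to a target $m>j$ if $m_j$ exists and
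$$(m-j)/\Theta\le m_j-j\le L^4(m-j).$$
Let $\Pi_{m,j}$ be the sum of $\tilde a_{m,i}\eta_i$ over the steps $i<j$ that are not close to $m$. We abort the construction at the first step $j$ at which, for some $m>j$, one of the following holds:

- **(S1)** $W_{m,j}>L^{3/5}$;
- **(S2)** $\Pi_{m,j}>1$;
- **(S3)** step $j$ is close to $m$ and $\|e_{m,j}-e_{m_j,j}\|>\varepsilon^2/2$.

From that step on, we set $g_i$, $b_i$, $\eta_i$ and $\chi_{m,i}$ to zero. With this convention, we always have $W_{m,j}\le L^{3/5}+1$, $\Pi_{m,j}\le2$, and
$$\tilde a_{m,j}\langle e_{m,j},b_j\rangle\le-\tfrac12\varepsilon^2\tilde a_{m,j}\eta_j+2\Delta\Pi_{m,j}.\tag{15}$$
By (4), for $\lambda>0$, omitting the indices $m,j$,
$$\mathsf E[\exp(\lambda(\Delta W-2\Delta\Pi))\mid\mathcal F_j]\le\exp\big(\tfrac12\lambda^2\tilde a^2\chi-\tfrac12\lambda\varepsilon^2\tilde a\eta_j-\lambda\beta\tilde a^2\big).\tag{16}$$
We show that each reason for aborting has probability $o(1)$.

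**Step 3. Excluding (S1).** Take $\lambda=\varepsilon^2\sqrt L$. Consider a step $i$ that is not late for $m$ and has $W_{m,i}\ge0$. Either $\chi_{m,i}=0$, or $m$ is active and $\eta_i\ge\sqrt L\,\tilde a_{m,i}$. In both cases, the right-hand side of (16) is at most 1.

By Markov's inequality, with probability $1-O(1/N)$, the sum of $\Delta W_{m,i}-2\Delta\Pi_{m,i}$ over such steps in $[k,j)$ is at most $4L/\lambda$ for all $k,j,m$. If $W_{m,j}\ge0$, let $k$ be the beginning of the current run of non-negative values of $W_{m,\cdot}$. Then $W_{m,k}\le1$. Adding the late steps, we get $W_{m,j}\le C\sqrt L<L^{3/5}$.

**Step 4. Excluding (S2).** For $\lambda=\beta$, the right-hand side of (16) is at most $\exp(-\beta^2\tilde a^2/2)$. We have $\beta^2/(2\pi)\ge1/2+\varepsilon$. Thus (13) and the bounds on $W$ and $\Pi$ give, for $k\le i$,
$$\mathsf P(W_{i+r,i}\ge0\mid\mathcal F_k)\le\exp(CL^{3/5})\Big(\frac{r+1}{r+1+i-k}\Big)^{1/2+\varepsilon}.\tag{17}$$

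Fix $m$. The steps with $m_i-i>L^4(m-i)$ contribute to $\Pi_{m,m}$ at most $CL^{-3/2}\sum_{i<m}(m-i)^{-1}=o(1)$. The other steps that are not close to $m$ contribute $\sum_{i<m}\xi_i$, where
$$\xi_i=\tilde a_{m,i}\,\eta_i\,\mathbf 1\{m_i-i<(m-i)/\Theta\}$$
is $\mathcal F_i$-measurable.

If $\eta_i>0$ and $m_i=i+r$, then $W_{i+r,i}\ge0$ and $\eta_i\le C\sqrt{L/r}$. Apply (17) to each of the at most $CL^3$ possible values $r<(m-i)/\Theta$. For every $k<m$, we obtain
$$
\mathsf E\Big[\sum_{i=k}^{m-1}\xi_i\Bigm|\mathcal F_k\Big]
\le\frac{\exp(CL^{3/5})}{\Theta^{\varepsilon}}\sum_{i=k}^{m-1}\frac{(m-k)^\varepsilon}{(m-i)^{1/2}(1+i-k)^{1/2+\varepsilon}}\le L^{-2},
$$
because the last sum is bounded by a constant.

For $l\in\mathbb N$, we have $(\sum\xi_i)^l\le l!\sum_{i_1\le\dots\le i_l}\xi_{i_1}\cdots\xi_{i_l}$. Successive conditioning gives $\mathsf E(\sum\xi_i)^l\le l!\,L^{-2l}$. With $l=\lceil L\rceil$, it follows that $\mathsf P(\sum\xi_i>1/2)\le N^{-2}$. A union bound over $m$ excludes (S2).

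**Step 5. Excluding (S3).** Below we use $O(N^3)$ sums of the forms
$$\sum_id_i(g_i-b_i)\qquad\text{and}\qquad\sum_id_i\chi_{m,i}\langle e_{m,i},g_i-b_i\rangle$$
with non-random coefficients $d_i$. By (4), with probability $1-O(1/N)$, each of them has norm at most $C(L\sum d_i^2)^{1/2}$. We work on this event.

Put $U_m(k,j)=\sum_{k\le i<j}\tilde a_{m,i}\eta_i$. Summing (14) over $[k,j)$ and using (15), we get
$$W_{m,j}\ge0\quad\Longrightarrow\quad U_m(k,j)\le C\big(\sqrt{L\,V_m(k,j)}+L^{3/5}\big).\tag{18}$$
Whatever the sign of $W_{m,j}$, we also have
$$U_m(k,j)\le C\big(\sqrt L\,V_m(k,j)+L^{5/6}\big).\tag{19}$$
To prove (19), divide the steps $i\in[k,j)$ with $\eta_i>0$ into three groups.

- Steps that are not close to $m$ contribute at most 2.
- Close steps with $m_i>m$ have $\eta_i\le\sqrt L\,\tilde a_{m,i}$ and contribute at most $\sqrt L\,V_m(k,j)$.
- Among the remaining steps, let $i^*$ be the last, and put $m'=m_{i^*}\le m$. These steps contribute at most $1+U_{m'}(k,i^*)$. Here $W_{m',i^*}\ge0$ and $m'-i^*\ge(m-j+1)/\Theta$. By (13), $V_{m'}(k,i^*)\le V_m(k,j)+L^{2/3}+C$, and (18) gives the required bound.

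Now let step $j$ be close to $m$. Put $m'=m_j$, $r=m'-j$ and $d_i=\tilde a_{m,i}-\tilde a_{m',i}$ for $i<j$. Recall that $W_{m',j}\ge0$ and $r/L^4\le m-j\le\Theta r$. Consider three ranges of $i$.

- If $j-i\le r$, use $|d_i|\le\tilde a_{m,i}+\tilde a_{m',i}$. Over this range, $V_m$ and $V_{m'}$ are at most $C\ln L$, and we apply (19).
- If $r<j-i\le\Theta^2r$, then $m'-i\le2(m-i)$, so $|d_i|\le C\tilde a_{m',i}$. We apply (18) to $m'$ over the range $j-i\le\Theta^2r$, where $V_{m'}\le CL^{2/3}$.
- If $j-i>\Theta^2r$, the lags $m-i$ and $m'-i$ differ by a factor of at most $1+1/\Theta$. So $|d_i|\le CL^{-2}\tilde a_{m',i}$, while (18) gives $U_{m'}(0,j)\le CL$.

Altogether, $\sum|d_i|\eta_i\le CL^{5/6}$ and $\sum d_i^2\le CL^{2/3}$. Therefore
$$\|\tilde X_{m,j}-\tilde X_{m',j}\|\le CL^{5/6},\qquad\|e_{m,j}-e_{m',j}\|\le CL^{-1/6}.$$
These sums involve only steps before $j$, so the estimate also applies at the step at which the construction would be aborted. This excludes (S3).

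**Step 6. The estimates.** With probability $1-o(1)$, the construction is not aborted and produces a branch. Put
$$\zeta_{m,i}=\tilde a_{m,i}(1-\chi_{m,i})\langle e_{m,i},g_i-b_i\rangle.$$
Taylor's formula and (14) give
$$\|\tilde X_{m,m}\|\le\Psi(\tilde X_{m,m})\le\varepsilon L+W_{m,m}+\Big(\beta+\frac1{2\varepsilon L}\Big)V_m(0,m)+\sum_{i<m}\zeta_{m,i}.$$

The late steps contribute at most $C\sqrt L$ to the last sum. At the other steps, $|\zeta_{m,i}|\le\varepsilon$. The conditional variance of $\zeta_{m,i}$ is at most $2\varepsilon^2\tilde a_{m,i}^2$, because the sampling density is at most 2. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$,
$$\mathsf E[\exp(\zeta_{m,i}/\varepsilon)\mid\mathcal F_i]\le\exp(2\tilde a_{m,i}^2).$$
By (13) and Markov's inequality, with probability $1-o(1)$ these steps contribute at most $3\varepsilon L$ for every $m$. Hence
$$\|\tilde X_{m,m}\|\le(1+\varepsilon)\pi^{-1/2}L+4\varepsilon L+o(L).$$

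Next, $|a_{m-i}-\tilde a_{m,i}|\le L^{-2}\tilde a_{m,i}$, and $U_m(0,m)\le CL^{3/2}$ by (19). With the martingale bound of Step 5, this gives $\|X_m-\tilde X_{m,m}\|=o(1)$. The estimate for $X_{\max}$ follows.

Finally, apply (19) with $m=N$ to each range $2^l\le N-i<2^{l+1}$. Summing over $l$ gives $\sum_i\eta_i\le C\sqrt N\,L^{5/6}$. So the means $b_i$ contribute at most $2N^{-1/2}\sum_i\eta_i\le CL^{5/6}$ to $X_{\rm av}$. The contribution of the differences $g_i-b_i$ has expectation at most $C\sqrt L$. Thus $X_{\rm av}<\varepsilon L$ with probability $1-o(1)$. ∎

## 6 Lower Estimates in the Planar System

In system (10), suppose that the controls equal $u_j$ and $v_j$ on $[\tau_j,\tau_{j+1})$. Define $X_{m,j}$ and $X_m$ from $g_j=v_ju_j$. By (2) and the identity $\delta\sum_jg_j=(I^{1-\alpha}x)(\vartheta)$,
$$\|X_m\|\le\delta^{-\alpha}\|x\|_\infty+4,\qquad\Big\|\sum_{j<N}g_j\Big\|\le CN\|x\|_\infty.\tag{20}$$

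### 6.1 Arbitrary Feedback

**Lemma 7.** *In game (10), $\rho_\delta^+\ge(\kappa_\alpha-o(1))\omega(\delta)$ if $\alpha\le1/2$, and $\rho_\delta^+\ge c\sqrt\delta$ if $\alpha>1/2$.*

*Proof.* Let a $\delta$-feedback guarantee $\|x\|_\infty\le\zeta$, and put $Y=\delta^{-\alpha}\zeta+4$. Let $\xi_j$ be independent symmetric signs, and let $\mathcal F_j$ be generated by $\xi_0,\dots,\xi_{j-1}$. We build $v(\cdot)$ from these signs. Every realization is an admissible control, so (20) gives $\|X_m\|\le Y$ for every realization.

If $\alpha>1/2$, take $v_j=\xi_j$. Then
$$Y^2\ge\mathsf E\|X_N\|^2=\sum_{r\le N}a_r^2\ge cN^{2\alpha-1},$$
which proves this case.

Let $\alpha\le1/2$. Put $\iota_j=\mathbf 1\{|u_j^{(1)}|>1/L\}$ and
$$v_j=\begin{cases}\operatorname{sign}u_j^{(1)},&\iota_j=1,\\ \xi_j\operatorname{sign}u_j^{(2)},&\iota_j=0.\end{cases}$$
Then $\iota_j$ is $\mathcal F_j$-measurable and $\mathsf Eg_j^{(1)}\ge\mathsf E\iota_j/L$. By (20),
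$$\sum_j\mathsf E\iota_j\le CN^{1-\alpha}YL.\tag{21}$$
Moreover, $|g_j^{(2)}-w_j\xi_j|\le2\iota_j$, where the $\mathcal F_j$-measurable number $w_j\in[1-L^{-2},1]$ equals $|u_j^{(2)}|$ if $\iota_j=0$, and 1 otherwise.

Take $\ell\le N/2$ and $\lambda>0$, to be specified below. Let $\psi(z)=z\tanh z-\ln\cosh z$, so that $0\le\psi(z)\le z^2/2$. Put
$$A=\sum_{r\le\ell}a_r\tanh(\lambda a_r),\qquad V=\sum_{r\le\ell}a_r^2,\qquad H_r=\sum_{r<i\le\ell}\psi(\lambda a_i).$$
Suppose that
$$Y\le(1-L^{-2})A-2\sqrt V-2.\tag{22}$$

Fix $m\in\{\ell,\dots,N\}$. Let $\varsigma$ be the sign of $X^{(2)}_{m,m-\ell}$, with $\varsigma=1$ if this number is zero. Define
$$Z_j=\prod_{m-\ell\le i<j}\frac{\exp(\lambda a_{m-i}\varsigma\xi_i)}{\cosh(\lambda a_{m-i})},\qquad m-\ell\le j\le m,$$
and let $\mathsf Q$ have density $Z_m$ with respect to $\mathsf P$. Under $\mathsf Q$, the conditional mean of $\varsigma\xi_i$ is $\tanh(\lambda a_{m-i})$ for $m-\ell\le i<m$. By the inequalities of Chebyshev and Kolmogorov, each of the following two events has $\mathsf Q$-probability at least $3/4$:
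$$\sum_{m-\ell\le i<m}a_{m-i}w_i\varsigma\xi_i\ge(1-L^{-2})A-2\sqrt V;$$
$$\ln Z_j\le H_{m-j}+2\lambda\sqrt V\quad\text{for all }j\in\{m-\ell,\dots,m\}.$$
On the first event, (22) and $\varsigma X_m^{(2)}\le Y$ force $\sum_{m-\ell\le j<m}a_{m-j}\iota_j\ge1$. The density of $\mathsf Q$ on $\mathcal F_j$ is $Z_j$, so
$$
\begin{aligned}
\frac12&\le\sum_{m-\ell\le j<m}a_{m-j}\,\mathsf Q\big(\iota_j=1,\ \ln Z_j\le H_{m-j}+2\lambda\sqrt V\big)\\
&\le\sum_{m-\ell\le j<m}a_{m-j}\exp(H_{m-j}+2\lambda\sqrt V)\,\mathsf E\iota_j.
\end{aligned}
$$
Summing over $m$ and using (21), we obtain
$$N^\alpha\le CYL\exp(2\lambda\sqrt V)\sum_{r\le\ell}a_r\exp(H_r).\tag{23}$$

Fix $\theta\in(0,1)$ and choose the parameters as follows.

- If $\alpha<1/2$, take $\ell=\lceil L^2\rceil$ and $\lambda=(\theta L)^{1-\alpha}/\kappa_\alpha$. Then $V\le C$. By Proposition 1, $A\sim\kappa_\alpha(\theta L)^\alpha$ and $H_r\le H_0\sim\alpha\theta L$.
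- If $\alpha=1/2$, take $\ell=\lceil N^\theta\rceil$ and $\lambda=\sqrt\pi$. By (1), $V\sim\theta L/\pi$, $A\sim\theta L/\sqrt\pi$ and $H_r\le\frac12\ln(\ell/r)+C$. The sum in (23) is then at most $C\sqrt\ell\,L$.

In both cases, (22) gives $Y\le CL$, and the right-hand side of (23) is at most $N^{\alpha\theta+o(1)}$. This is impossible for large $N$, with a threshold that does not depend on the feedback. So (22) fails, and $Y\ge(1-o(1))A$. Letting $\theta\uparrow1$ completes the proof. ∎

### 6.2 The Extremal Procedure

**Lemma 8.** *In system (10), the accuracy of procedure (9) does not depend on $h$ and is at least $c\,\delta^{\alpha/2}$.*

*Proof.* Here $q\equiv0$, so $\tilde x\equiv0$ for every $h$, and $u_j$ is orthogonal to $x(\tau_j)$. Hence
$$|x^{(2)}(\tau_j)|=\|x(\tau_j)\|\,|u_j^{(1)}|.$$
Choose the sign of $v_j$ so that $v_ju_j^{(1)}\ge0$. The options $|v_j|=1/2$ and $|v_j|=1$ give values of $x^{(2)}(\tau_{j+1})$ that differ by at least $\delta^\alpha|u_j^{(2)}|/2$. Choose an option with $|x^{(2)}(\tau_{j+1})|\ge\delta^\alpha|u_j^{(2)}|/4$.

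Let $\zeta=\|x\|_\infty$ for the resulting motion. For $j\le N-2$,
$$1\le|u_j^{(1)}|+|u_j^{(2)}|\le|u_j^{(1)}|+4\zeta\delta^{-\alpha}|u_{j+1}^{(1)}|.$$
By (20), $\sum_j|u_j^{(1)}|\le2\sum_jg_j^{(1)}\le CN\zeta$. Summing over $j$ therefore gives $c\le\zeta+\zeta^2\delta^{-\alpha}$, and the assertion follows. ∎

## 7 Optimal Accuracy

We can now state the main result.

**Theorem 1.** *Let (A.1)–(A.4) hold, let $h\in(0,1]$, and let $\delta=\vartheta/N$ with $N$ sufficiently large. Below, $o(1)\to0$ as $N\to\infty$, uniformly in $h$.*

1. *For every $\alpha\in(0,1)$, we have $\mathcal E(h,\delta)\le C(h^\alpha+\omega(\delta))$. For $\alpha\le1/2$,*
$$\mathcal E(h,\delta)\le Ch^\alpha+(M\kappa_\alpha+o(1))\,\omega(\delta).$$

2. *If (A.5) also holds, the losses $\rho_\delta^+-\rho$ and $\rho-\rho_\delta^-$ are at most $C\omega(\delta)$. For $\alpha\le1/2$, they are at most $(\mu M\kappa_\alpha+o(1))\,\omega(\delta)$.*

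3. *In game (10), where $M=\mu=1$, we have $\rho=0$ and $\mathcal E(h,\delta)=\rho_\delta^+$ for every $h$. Moreover,*
$$\lim_{N\to\infty}\frac{\rho_\delta^+}{\omega(\delta)}=\kappa_\alpha\quad(\alpha\le1/2),\qquad c\sqrt\delta\le\rho_\delta^+\le C\sqrt\delta\quad(\alpha>1/2).$$

4. *The accuracy of the extremal procedure (9) is at most $C(h+\delta)^{\alpha/2}$. In system (10), it lies between $c\,\delta^{\alpha/2}$ and $C\delta^{\alpha/2}$.*

*Proof.* **Part 1.** For $\alpha>1/2$, combine Lemmas 1 and 4, using $X_{\rm av}\le X_{\max}$. For $\alpha\le1/2$, combine Lemma 1 with Lemma 5 or 6. Since $L\sim\ln(1/\delta)$ and $\delta^\alpha=o(\omega(\delta))$, for each $\varepsilon\in(0,1/4)$ and all large $N$ we obtain
$$\mathcal E(h,\delta)\le Ch^\alpha+(M\kappa_\alpha+C\varepsilon^\alpha)\,\omega(\delta),$$
where $C$ does not depend on $\varepsilon$.

**Part 2.** If the system and the guide receive the same controls, then (2), (A.2) and Gronwall's lemma show that their outputs differ by at most $Ch^\alpha$.

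Let $\mathbf a$ be a non-anticipative strategy that guarantees $\rho+\zeta$ in the original game, where $\zeta>0$. Feed the guide with $p=\mathbf a(q)$. Then $\sigma(\tilde x)\le\rho+\zeta+Ch^\alpha$ for every $q(\cdot)$.

Form $u$ and $q$ by an aiming procedure. Since $\mathbf a$ is non-anticipative, the first player can simulate the guide step by step, so this defines a $\delta$-feedback. Consequently,
$$\rho_\delta^+\le\rho+\zeta+Ch^\alpha+\mu\,\mathcal E(h,\delta).$$
Apply part 1 and let $\zeta,h\downarrow0$. For the second player, exchange the roles and use $-\sigma$. The pre-strategies become $\mathbf v(t,x,-s)$ and $\mathbf u(t,x,-s)$, and (8) holds with the same $M$.

**Part 3.** Taking $q\equiv0$ shows that $\mathcal E(h,\delta)\le\rho_\delta^+$.

Conversely, fix an aiming procedure. Divide each step into $2k$ equal parts, and let $p(t)$ alternate on them between two opposite unit vectors. Since $q$ is constant on each step, $\|y\|_\infty\le\delta/k$. By (6), $\|\tilde x\|_\infty\le2h^{\alpha-1}\delta/k$. For this fixed $p(\cdot)$, the procedure defines a $\delta$-feedback. Its accuracy is therefore at least $\rho_\delta^+-2h^{\alpha-1}\delta/k$. Letting $k\to\infty$ gives $\mathcal E(h,\delta)=\rho_\delta^+$.

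The upper estimates now follow from part 1 as $h\downarrow0$, and the lower ones from Lemma 7. Finally, $0\le\rho\le\rho_\delta^+\to0$.

**Part 4.** Let $t\in[\tau_j,\tau_{j+1})$. By (7), (A.2) and Hölder continuity, $z(t)$ differs from $s_j$ by at most $C(h^\alpha+\delta^\alpha)$. The same bound holds for the difference between $\varphi(t)$ and
$$f(\tau_j,x(\tau_j),u_j,v(t))-f(\tau_j,\tilde x(\tau_j),p(t),q_j).$$
By (9), (A.4) and (A.2), the scalar product of this vector with $s_j$ is at most $C\|s_j\|^2$. Hence
$$\langle z,\varphi\rangle\le C(\|z\|^2+h^\alpha+\delta^\alpha).$$
As in [9], the inequality $\|z\|^2\le2I^\alpha\langle z,\varphi\rangle$ and Gronwall's lemma give $\|z\|_\infty^2\le C(h^\alpha+\delta^\alpha)$. With (7), this proves the general estimate. For system (10), use Lemma 8 and let $h\downarrow0$ in that estimate. ∎

**Remark 1.** The strategies of Lemmas 4–6 do not depend on $f$, but they are obtained by backward induction. By Lemmas 1 and 2, the explicit rule (12) already gives the accuracy $C(h^\alpha+\omega(\delta))$ for $\alpha\le1/2$. For $\alpha>1/2$, it gives $C(h^\alpha+\sqrt{\delta\ln(1/\delta)})$.

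**Remark 2.** The term $h^\alpha$ in part 1 cannot be omitted. For $n=1$, $f\equiv1$ and $h\le\vartheta$, every procedure gives $x(h)-\tilde x(h)=(1/\Gamma(1+\alpha)-1)h^\alpha$.

## 8 Conclusion

Under conditions (A.1)–(A.4) and for uniform partitions, we have found the optimal worst-case order of mutual aiming for every $\alpha\in(0,1)$, and the exact leading constant for $\alpha\le1/2$. Aiming along the current deviation loses a power of $\delta$ at every fractional order, and aiming at forecasts of the deviation recovers it.

The lower bounds are worst-case statements, and particular systems may allow better accuracy. For $\alpha>1/2$, we have not determined whether $\rho_\delta^+/\sqrt\delta$ converges in game (10). We have also not studied partitions chosen adaptively during the game.

## References

1. Azuma K (1967) Weighted sums of certain dependent random variables. Tôhoku Math J 19:357–367
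2. Bansal N, Spencer JH (2019) On-line balancing of random inputs. arXiv:1903.06898
3. Blackwell D (1956) An analog of the minimax theorem for vector payoffs. Pacific J Math 6:1–8
4. Bramson M (1978) Maximal displacement of branching Brownian motion. Comm Pure Appl Math 31:531–581
5. Diethelm K (2010) The analysis of fractional differential equations. Springer, Berlin
6. Erdős P, Rényi A (1970) On a new law of large numbers. J Analyse Math 23:103–111
7. Gautschi W (1959) Some elementary inequalities relating to the gamma and incomplete gamma function. J Math and Phys 38:77–81
8. Gomoyunov MI (2017) Fractional derivatives of convex Lyapunov functions and control problems in fractional order systems. arXiv:1710.07003
9. Gomoyunov MI (2018) Approximation of fractional order conflict-controlled systems. arXiv:1805.10838
10. Gomoyunov MI (2019) Solution to zero-sum differential game with fractional dynamics via approximations. arXiv:1902.02951
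11. Gomoyunov MI (2019) Extremal shift to accompanying points in a positional differential game for a fractional-order system. Trudy Inst Mat Mekh UrO RAN 25(1):11–34
12. Gomoyunov MI (2025) Zero-sum games for Volterra integral equations and viscosity solutions of path-dependent Hamilton–Jacobi equations. ESAIM Control Optim Calc Var 31:55
13. Gomoyunov MI, Lukoyanov NYu (2024) Minimax solutions of Hamilton–Jacobi equations in dynamic optimization problems for hereditary systems. Russian Math Surveys 79(2):229–324
14. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Amer Statist Assoc 58:13–30
15. Khasminskii RZ (1959) On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory Probab Appl 4:309–318
16. Kohn RV, Serfaty S (2006) A deterministic-control-based approach to motion by curvature. Comm Pure Appl Math 59:344–407
17. Krasovskii NN, Subbotin AI (1988) Game-theoretical control problems. Springer, New York
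18. Luo H, Xu Y (2026) Balancing fractional Brownian motion. arXiv:2608.09465
19. Rakhlin A, Sridharan K, Tewari A (2011) Online learning: beyond regret. In: Proceedings of the 24th Conference on Learning Theory
20. Spencer J (1977) Balancing games. J Combin Theory Ser B 23:68–74
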